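\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\title{Collaborative Machine Learning with\\ Simultaneously Fair and Stable Model Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In collaborative \emph{machine learning} (ML), parties pool their data and are paid with models of differing quality. The $\rho$-Shapley scheme of Sim, Zhang, Chan, and Low (2020) makes these payments fair, but guarantees stability only if its exponent $\rho$ lies below a threshold that depends on the data. No fixed exponent is always below the threshold, and retuning the exponent can punish a party for contributing more. This paper removes the threshold. We give a continuous, closed-form scheme whose parameters are fixed before any data is seen. It is stable, individually rational, and strictly monotonic on all monotone games, and it satisfies all six incentive conditions R1--R6 of Sim et al.\ in every game where they can be satisfied. In each game, its deviation from Shapley proportionality is within any prescribed $\eps>0$ of the least that stability permits. For $n$ parties and submodular data values, the worst case of this least deviation is a factor of exactly $\lfloor (n+1)^2/4\rfloor$, whereas the deviation of the retuned $\rho$-Shapley scheme is unbounded for $n=3$. Essentially the same worst-case factor suffices for a stronger incentive: no party ever loses when others join. Two impossibility results show that the slack $\eps$ and the form of the stability condition are needed.
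\end{abstract}

\section{Introduction}
Collaborative \emph{machine learning} (ML) lets organizations with small datasets obtain a model that none of them could train alone. A group of clinics, for instance, may pool their records to learn a diagnostic model. As the records are costly to collect, each clinic expects its return to reflect its contribution. It also expects that it could not do better with a few partners of its own choosing.

\citet{sim2020} formalized these expectations, \emph{fairness} and \emph{stability}, for rewards that are themselves models and can therefore be copied freely. Their scheme gives party $i$ a model of value $(\phi_i/\phi^*)^\rho v_N$, where $\phi_i$ is its Shapley value, $\phi^*$ is the largest Shapley value, and $v_N$ is the value of all the data. Their main theorem shows that the scheme is fair for each fixed $\rho\in(0,1]$ and stable when $\rho$ is at most a threshold $\rho_s$ computed from the data. This leaves the organizer with a dilemma. An exponent announced in advance may exceed $\rho_s$. An exponent chosen afterwards is not covered by the fairness guarantee, which compares different submissions under the same $\rho$. In Example~\ref{ex:tune}, a party loses over $98\%$ of its reward by submitting additional data.

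\emph{Can one scheme, announced in advance, be both fair and stable?} We show that it can. We replace the choice of an exponent by a floor on the rewards that enforces stability and never falls when a party's data improves. A small bonus above the floor then restores the strict inequalities required by fairness.

Next, \emph{how far must stable rewards be from proportional to the Shapley values?} Lowering $\rho$ for the sake of one coalition raises the rewards of all weaker parties, including those with almost worthless data. Our floor avoids this, and its deviation from proportionality is optimal in every game.

Finally, \emph{can every party be made to prefer the largest collaboration?} Stability only promises that each coalition has one member who cannot gain by leaving with it. We give a second scheme that makes this promise to all members.

Our contributions are:
\begin{itemize}[leftmargin=*,itemsep=2pt]
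\item Constructing a scheme that satisfies the incentive conditions R1--R6 whenever they can be satisfied, for any exponent fixed in advance, with nearly optimal proportionality and group welfare in each game (Sec.~\ref{sec:main});
\item Determining the exact worst-case loss of proportionality caused by stability, for information gain, submodular, and general monotone data values (Sec.~\ref{sec:worst});
\item Strengthening stability to population monotonicity at essentially no further worst-case loss (Sec.~\ref{sec:pop}); and
\item Proving that two natural strengthenings of our main result are false (Sec.~\ref{sec:limits}).
\end{itemize}

To our knowledge, no earlier scheme has the first of these guarantees. The closest idea is that of \citet{tay2022}, who take the maximum of a $\rho$-Shapley reward and the party's own value. They observe that this can violate strict desirability, and they obtain fairness with stability only when the $\rho$-Shapley rewards are already stable. The ratio-based value of \citet{filter2025b} needs the same kind of threshold on $\rho$. \citet{filter2025a} achieve individual rationality and a reciprocity axiom on all monotone games, but with weakened forms of strict desirability and strict monotonicity and with no guarantee of stability. Other extensions address payments \citep{nguyen2022}, causal inference \citep{qiao2023}, privacy \citep{sim2023}, joining times \citep{chen2025}, and truthfulness \citep{sim2026}.

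\section{Problem Formulation}\label{sec:problem}
We use the setting of \citet{sim2020}. A trusted organizer collects data from the parties in $N\triangleq\{1,\dots,n\}$. The data of a coalition $C\subseteq N$ has value $v_C$, and $v_i\triangleq v_{\{i\}}$. A \emph{game} is a family $v=(v_C)_{C\subseteq N}$ with $v_\emptyset=0$ that is monotone: $v_C\le v_{C'}$ for $C\subseteq C'$. It is \emph{submodular} if each marginal contribution $\Delta_i(C)\triangleq v_{C\cup\{i\}}-v_C$ is non-increasing in $C\subseteq N\setminus\{i\}$. A \emph{scheme} assigns to each game a vector $(r_i)_{i\in N}$, where $r_i$ is the value of the model given to party $i$ when the grand coalition $N$ forms. Primed quantities refer to a second game $v'$.

The Shapley value \citep{shapley1953} of party $i$ is
\begin{equation}\label{eq:shapley}
\phi_i\triangleq\frac1n\sum_{C\subseteq N\setminus\{i\}}\binom{n-1}{|C|}^{-1}\Delta_i(C)\ .
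\end{equation}
These values are non-negative and sum to $v_N$. Party $i$ is \emph{useless} if all its marginal contributions vanish or, equivalently, $\phi_i=0$. For nonempty $C$, let
\[
\phi^*_C\triangleq\max_{j\in C}\phi_j\ ,\qquad \phi^*\triangleq\phi^*_N\ ,\qquad C_i\triangleq\{j\in N\mid\phi_j\le\phi_i\}\ .
\]
If $\phi^*_C=0$, then $v_C=0$. Throughout, $0/0\triangleq0$.

Two comparisons are needed. For $i\neq j$, we write $i\succeq j$ if $v_{C\cup\{i\}}\ge v_{C\cup\{j\}}$ for all $C\subseteq N\setminus\{i,j\}$. If one of these inequalities is also strict, we write $i\succ j$ and call $j$ \emph{dominated}. A game $v'\ne v$ is an \emph{$i$-improvement} of $v$ if $v'_C\ge v_C$ whenever $i\in C$, and $v'_C=v_C$ whenever $i\notin C$.

\section{Games Arising from Information Gain}\label{sec:ig}
Our schemes are defined for all games, but the motivating valuation is the \emph{information gain} (IG) on the model parameters. By an \emph{IG game}, we mean one of the form
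\begin{equation}\label{eq:ig}
v_C=\tfrac12\log\det\Big(\mathbf I+\sum_{i\in C}\mathbf A_i\Big)
\end{equation}
with positive semidefinite matrices $\mathbf A_i$. This covers the regression models of \citet{sim2020}. For Bayesian linear regression with inputs $\mathbf X_i$, prior covariance $\boldsymbol\Sigma_0$, and noise variance $\sigma^2$, take $\mathbf A_i=\boldsymbol\Sigma_0^{1/2}\mathbf X_i^\top\mathbf X_i\boldsymbol\Sigma_0^{1/2}/\sigma^2$. For Gaussian process regression, factor the kernel matrix of all inputs as $\boldsymbol\Phi\boldsymbol\Phi^\top$ and take $\mathbf A_i=\boldsymbol\Phi_i^\top\boldsymbol\Phi_i/\sigma^2$, where $\boldsymbol\Phi_i$ consists of party $i$'s rows. IG games are submodular \citep[Appendix~A]{sim2020}.

A game is \emph{nonredundant} if $v_{N\setminus\{i\}}<v_N$ for every party $i$ that is not useless. In a \emph{coverage game}, each party owns a finite set of items and $v_C$ counts the items owned by at least one member of $C$. Such a game is submodular, and its Shapley value divides each item equally among the owners.

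\begin{proposition}\label{prop:ig}
Every IG game is nonredundant. Every coverage game is a limit of positive multiples of IG games in which each party has one data point per item that it owns.
\end{proposition}
The proof is given in Appendix~\ref{a:props}.

\section{Reward Schemes with Fairness and Stability}
\subsection{Incentives}\label{sec:incentives}
The following conditions and their labels are those of \citet{sim2020} for the grand coalition.
\begin{enumerate}[label=R\arabic*,leftmargin=*,itemsep=2pt]
\item \textbf{Non-negativity.} $r_i\ge0$ for all $i$.
\item \textbf{Feasibility.} $r_i\le v_N$ for all $i$.
\item \textbf{Weak Efficiency.} $r_i=v_N$ for some $i$.
\item \textbf{Individual Rationality.} $r_i\ge v_i$ for all $i$.
\item \textbf{Fairness.} The four properties below hold.
\begin{enumerate}[label=F\arabic*,itemsep=1pt]
\item \textbf{Uselessness.} If $i$ is useless, then $r_i=0$.
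\item \textbf{Symmetry.} If $i\succeq j$ and $j\succeq i$, then $r_i=r_j$.
\item \textbf{Strict Desirability.} If $i\succ j$, then $r_i>r_j$.
\item \textbf{Strict Monotonicity.} If $v'$ is an $i$-improvement of $v$ and $v'_N>r_i$, then $r'_i>r_i$.
\end{enumerate}
\item \textbf{Stability of Grand Coalition.} $r_i\ge v_{C_i}$ for all $i$.
\end{enumerate}
Their seventh incentive is the objective of a large \emph{group welfare} $\sum_i r_i$. They call a vector \emph{stable} if $\max_{i\in C}r_i\ge v_C$ for every nonempty $C$. R6 implies stability, which implies R4.

F4 is the only condition that links different games, so it is a property of a scheme and not of a single vector. We will also call a scheme \emph{weakly fair} if it satisfies F1, $i\succeq j$ implies $r_i\ge r_j$, and no $i$-improvement lowers $r_i$. Weak fairness implies F2.

The conditions are not always compatible. If $i\succ j$, then R6, F3, and R2 give
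\begin{equation}\label{eq:necessary}
v_{C_j}\le r_j<r_i\le v_N\ .
\end{equation}
\begin{definition}[\textbf{Admissibility}]
A game is \emph{admissible} if $v_{C_j}<v_N$ for every dominated party $j$.
\end{definition}
For example, the coverage game in which party $1$ owns two items, party $2$ owns the first, and party $3$ owns the second is not admissible. Theorem~\ref{thm:main} will show that admissibility is the only obstruction.

A vector is \emph{$\rho$-Shapley fair} if it is proportional to $(\phi_i^\rho)_{i\in N}$ \citep{sim2020}. We measure departures from this ideal as follows.
\begin{definition}[\textbf{Distortion}]
Let $v_N>0$. The \emph{$\rho$-distortion} of a vector $y$ is the least $K\ge1$ for which some $k>0$ satisfies $k\phi_i^\rho\le y_i\le Kk\phi_i^\rho$ for all $i$. It is infinite if there is no such $K$.
\end{definition}
Thus the $1$-distortion is the largest factor by which two parties' rewards per unit of Shapley value differ. Statements about distortion always assume $v_N>0$.

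\subsection{Choosing the Exponent Is Not Enough}\label{sec:tune}
The $\rho$-Shapley scheme and its stability threshold are
\begin{equation}\label{eq:p}
p_i\triangleq\Big(\frac{\phi_i}{\phi^*}\Big)^{\rho}v_N\ ,\qquad
\rho_s\triangleq\min_{i:\ 0<\phi_i<\phi^*}\frac{\log(v_{C_i}/v_N)}{\log(\phi_i/\phi^*)}\ ,
\end{equation}
where an empty minimum and a term with $v_{C_i}=0$ are $+\infty$. Theorem~1 of \citet{sim2020} states that, for fixed $0<\rho\le1$, the scheme $p$ satisfies R1--R3 and R5, that it satisfies R6 if $\rho\le\rho_s$, and that it satisfies R4 below a similar threshold. In fact, taking logarithms shows that R6 holds exactly when $\rho\le\rho_s$.

\begin{proposition}\label{prop:tune}
(a) Every nonredundant game has $\rho_s>0$, and every game with $\rho_s>0$ is admissible.
(b) For all $n\ge3$ and $M>1$, there is an IG game with $\rho_s<1/M$ in which $p$ has $1$-distortion greater than $M$ for every $0<\rho\le\rho_s$.
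\end{proposition}
The proof is given in Appendix~\ref{a:props}. By part (b), no fixed exponent achieves R6 in all IG games, and no rule for retuning it does so with bounded distortion. The most natural rule also violates F4:

\begin{example}\label{ex:tune}
Suppose that the organizer sets $\rho=\min\{1,\rho_s\}$. Let parties $1$ and $2$ share $1000$ items and parties $1$ and $3$ share $12$ others. Let party $2$ have $5$ private items and party $4$ have one. Then $\phi=(506,505,6,1)$ and $v_{C_2}=v_N=1018$. So $\rho_s=0$, and party $4$ receives $1018$.

Now let party $4$ also submit the $12$ items. Then $\phi'=(504,505,4,5)$. The terms of $\rho'_s$ for parties $1$, $3$, and $4$ are about $2.48$, $0.92$, and $0.94$. Hence party $3$ receives $12$, and party $4$ receives $12\,(5/4)^{\rho'_s}<15$.

The Shapley values are distinct and positive in both games, so the thresholds and rewards are continuous there. By Proposition~\ref{prop:ig}, a loss of over $98\%$ also occurs between IG games, whose thresholds are positive.
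\end{example}

\subsection{Reward Scheme without a Threshold}\label{sec:main}
Fix an exponent $0<\rho\le1$, a slack $0<\eps<1$, and a distortion $K\ge1$ that the parties will tolerate in return for group welfare. The choice $\rho=K=1$ asks for rewards as close to proportional as possible. With $\beta\triangleq\rho/(1-\eps)$, define the \emph{floor} and the \emph{target} of party $i$ by
\begin{equation}\label{eq:floor}
s_i\triangleq\max_{C\ni i}\Big(\frac{\phi_i}{\phi^*_C}\Big)^{\beta}v_C\ ,\qquad
b_i\triangleq\min\{Kp_i,\ (1-\eps)v_N+\eps p_i\}\ .
\end{equation}
The floor gives the strongest member of each coalition the full value of that coalition, and gives the other members a discounted value. In logarithmic coordinates, it is a Lipschitz envelope of the kind used by \citet{mcshane1934}. The target is simply $p_i$ when $K=1$. Finally, let
\begin{equation}\label{eq:kappa}
\kappa_\rho(v)\triangleq\max_{C:\ v_C>0}\ \frac{v_C}{v_N}\Big(\frac{\phi^*}{\phi^*_C}\Big)^{\rho}\ \ge\ 1\ .
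\end{equation}

\begin{theorem}\label{thm:main}
The scheme
\begin{equation}\label{eq:r}
r_i\triangleq\max\big\{\,b_i\,,\ \ s_i+\eps\,p_i\,(1-s_i/v_N)\,\big\}
\end{equation}
is continuous in $v$ and has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item On all games, it is weakly fair and satisfies R1--R4, R6, F1, F2, and F4.
\item In every admissible game, it also satisfies F3, and hence all of R1--R6. In any other game, no vector satisfies R2, R6, and F3.
\item If $K=1$ and $\rho\le(1-\eps)\rho_s$, then $r=p$.
\item Its $\rho$-distortion is at most $\max\{K,\kappa_\rho(v)+\eps\}$. Every feasible and stable vector has $\rho$-distortion at least $\kappa_\rho(v)$.
\item If a feasible vector $y$ has $\rho$-distortion at most $K$, then $r_i\ge(1-\eps)y_i$ for all $i$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{a:main}. By Propositions~\ref{prop:ig} and~\ref{prop:tune}, any single choice of the parameters provides R1--R6 on all IG games, and on every game in which some positive exponent makes $p$ satisfy R6. The admissible games form a strictly larger class. For instance, the first game of Example~\ref{ex:tune} has $\rho_s=0$ but is admissible, because $v_{\{2,3\}}>v_{\{1,3\}}$ leaves party $2$ undominated. In that example, with $\rho=K=1$ and $\eps=0.01$, the additional data raises party $4$'s reward from about $2.1$ to about $13.1$.

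Part (c) says that the $\rho$-Shapley rewards are kept exactly when they satisfy R6 with a margin. Parts (d) and (e) describe the whole trade-off between proportionality and group welfare. For $K<\kappa_\rho(v)$, no feasible and stable vector meets the tolerance $K$. For $K\ge\kappa_\rho(v)+\eps$, our scheme meets it and attains a $1-\eps$ fraction of the best group welfare possible under that tolerance.

\subsection{Worst-Case Distortion}\label{sec:worst}
For $n\ge2$, define
\[
\Lambda\triangleq
\begin{cases}
\lfloor (n+1)^2/4\rfloor & \text{for the class of submodular games and for the class of IG games,}\\[2pt]
n\binom{n-1}{\lfloor (n-1)/2\rfloor} & \text{for the class of all games.}
\end{cases}
\]
\begin{theorem}\label{thm:worst}
Over the nonzero games in each of these three classes, $\sup_v\kappa_1(v)=\Lambda$. For all $0<\rho\le1$, we have $\Lambda^\rho/2\le\sup_v\kappa_\rho(v)\le\Lambda^\rho$.
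\end{theorem}
The proof is given in Appendix~\ref{a:worst}. For three parties with IG values, the scheme~\eqref{eq:r} with $\rho=K=1$ therefore has $1$-distortion at most $4+\eps$. No feasible and stable scheme can guarantee less than $4$, and the retuned $\rho$-Shapley scheme guarantees no finite bound (Proposition~\ref{prop:tune}).

\subsection{Reward Scheme in Which Every Party Gains from Growth}\label{sec:pop}
Suppose that a coalition $C$ working on its own would apply the same scheme to the restriction of $v$ to subsets of $C$. We write $\phi_i(C)$, $p_i(C)$, and so on for quantities computed in this subgame. The following notion is due to \citet{sprumont1990} in the setting of divisible payoffs.
\begin{definition}[\textbf{Population Monotonicity}]
A scheme is \emph{population monotonic} if $r_i(C)\le r_i(C')$ whenever $i\in C\subseteq C'$.
\end{definition}
Together with weak efficiency in each subgame, this implies stability. It also ensures that no incumbent objects to a newcomer, which the scheme of \citet[Example~1]{filter2025a} does not. For $i\in C$, let
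\[
f_i(C)\triangleq\max_{S:\ i\in S\subseteq C}p_i(S)\ ,\qquad
z_i(C)\triangleq 2^{-|C|}\sum_{S\subseteq C}v_{S\cup\{i\}}\ ,\qquad
t_i(C)\triangleq\frac{f_i(C)\,z_i(C)}{f_i(C)+z_i(C)}\ .
\]
The floor is now the best $\rho$-Shapley reward available to $i$ in any subcoalition. The bonus uses $t_i$ in place of $p_i$, because $p_i$ can fall when a party joins.

\begin{theorem}\label{thm:pop}
For fixed $0<\rho\le1$ and $0<\eps<1$, the scheme
\[
\hat r_i(C)\triangleq f_i(C)+\eps\,t_i(C)\,\big(1-f_i(C)/v_C\big)
\]
is continuous in $v$ and has the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item It is population monotonic. For $i\in C\subseteq C'$, the inequality is strict if $v_C<v_{C'}$ and $\phi_i(C')>0$.
\item On all games, it is stable and weakly fair and satisfies R1--R4, F1, F2, and F4. It satisfies F3 in every nonredundant game, and hence in every IG game.
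\item On each class in Theorem~\ref{thm:worst}, its $\rho$-distortion is at most $(1+\eps)\Lambda^\rho$.
\end{enumerate}
\end{theorem}
The proof is given in Appendix~\ref{a:pop}. For $\rho=1$, feasibility and stability alone force a worst-case distortion of $\Lambda$. Adding fairness and population monotonicity on IG games thus costs at most a further factor of $1+\eps$. For this scheme, we do not claim the particular form R6 of stability, nor optimality in each game.

\subsection{Computing and Realizing the Rewards}
Enlarging a coalition $C$ to $C_j$, where $j$ is its strongest member, leaves $\phi^*_C$ unchanged. So $s_i=\max_{j:\,\phi_j\ge\phi_i}(\phi_i/\phi_j)^\beta v_{C_j}$, and~\eqref{eq:r} needs only the quantities already needed for $\rho_s$. Both of our schemes return values in $[v_i,v_N]$. This is the range covered by the noise injection method of \citet[Sec.~4.3]{sim2020}, which can therefore be used unchanged to train the models.

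\section{Impossibility Results and Discussion}\label{sec:limits}
One might hope to take $\eps=0$ in Theorem~\ref{thm:main}(c,d). One might also hope to replace R6 by plain stability in Theorem~\ref{thm:main}(b), so as to cover every game that has some stable vector satisfying F1--F3. Neither is possible for any scheme.

\begin{theorem}\label{thm:limits}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item Let $n\ge3$ and $0<\rho\le1$. Suppose that a scheme on the nonredundant submodular games is stable and satisfies R2, R3, F3, and F4. Then there is such a game with $\rho\le\rho_s$ in which the scheme differs from $p$ and has $\rho$-distortion greater than $\kappa_\rho(v)$.
\item Let $n\ge5$. Consider the submodular games in which some stable vector satisfies R1--R4 and F1--F3. No scheme on this class is stable and satisfies R2, F3, and F4.
\end{enumerate}
\end{theorem}
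The proof is given in Appendix~\ref{a:limits}. Part (b) is a counterpart for replicable rewards of the conflict between the core and monotonicity for divisible payoffs \citep{young1985,housman1998}. Here the conflict needs F3, since Theorem~\ref{thm:main}(a) combines stability with strict monotonicity on all games.

\textbf{Limitations.} As in \citet{sim2020}, the fairness guarantees concern exact Shapley values, and the parties are assumed not to fabricate data. Theorem~\ref{thm:worst} leaves a factor of $2$ when $\rho<1$, and Theorem~\ref{thm:limits}(b) does not address $n\le4$.

\section{Conclusion}
Fair model rewards can be made stable without fitting a parameter to the data. One explicit scheme satisfies R1--R6 in exactly those games where the conditions are compatible, and it is nearly optimal in proportionality and group welfare in each game. For submodular values, the worst-case cost of stability is a factor of $\lfloor(n+1)^2/4\rfloor$ in proportionality, and population monotonicity adds almost nothing to it. A natural next step is to combine these guarantees with incentives for truthful submission \citep{sim2026}.

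\begin{thebibliography}{99}\small
\bibitem[Chen et al.(2025)]{chen2025} Chen, J., Pham, K. T. N., Sim, R. H. L., Verma, A., Wu, Z., Foo, C.-S., and Low, B. K. H. Incentivizing time-aware fairness in data sharing. In \emph{Proc. NeurIPS}, 2025.
\bibitem[Filter et al.(2025a)]{filter2025a} Filter, B., M\"oller, R., and \"Oz\c{c}ep, \"O. L. A mechanism for mutual fairness in cooperative games with replicable resources. In \emph{Proc. ECAI}, 2025. Extended version: arXiv:2508.13960.
\bibitem[Filter et al.(2025b)]{filter2025b} Filter, B., M\"oller, R., and \"Oz\c{c}ep, \"O. L. A ratio-based Shapley value for collaborative machine learning. arXiv:2510.13261, 2025.
\bibitem[Housman and Clark(1998)]{housman1998} Housman, D. and Clark, L. Core and monotonic allocation methods. \emph{Int. J. Game Theory}, 27:611--616, 1998.
\bibitem[McShane(1934)]{mcshane1934} McShane, E. J. Extension of range of functions. \emph{Bull. Amer. Math. Soc.}, 40:837--842, 1934.
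\bibitem[Nguyen et al.(2022)]{nguyen2022} Nguyen, Q. P., Low, B. K. H., and Jaillet, P. Trade-off between payoff and model rewards in Shapley-fair collaborative machine learning. In \emph{Proc. NeurIPS}, 2022.
\bibitem[Owen(1972)]{owen1972} Owen, G. Multilinear extensions of games. \emph{Management Science}, 18(5):64--79, 1972.
\bibitem[Qiao et al.(2023)]{qiao2023} Qiao, R., Xu, X., and Low, B. K. H. Collaborative causal inference with fair incentives. In \emph{Proc. ICML}, pp. 28300--28320, 2023.
\bibitem[Shapley(1953)]{shapley1953} Shapley, L. S. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, pp. 307--317. Princeton Univ. Press, 1953.
\bibitem[Sim et al.(2020)]{sim2020} Sim, R. H. L., Zhang, Y., Chan, M. C., and Low, B. K. H. Collaborative machine learning with incentive-aware model rewards. In \emph{Proc. ICML}, pp. 8927--8936, 2020. arXiv:2010.12797.
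\bibitem[Sim et al.(2023)]{sim2023} Sim, R. H. L., Zhang, Y., Hoang, T. N., Xu, X., Low, B. K. H., and Jaillet, P. Incentives in private collaborative machine learning. In \emph{Proc. NeurIPS}, 2023.
\bibitem[Sim et al.(2026)]{sim2026} Sim, R. H. L., Fan, J., Tian, X., Xu, X., Jaillet, P., and Low, B. K. H. Incentivizing truthfulness and collaborative fairness in Bayesian learning. In \emph{Proc. ICML}, 2026. arXiv:2605.11889.
\bibitem[Sprumont(1990)]{sprumont1990} Sprumont, Y. Population monotonic allocation schemes for cooperative games with transferable utility. \emph{Games Econ. Behav.}, 2:378--394, 1990.
\bibitem[Tay et al.(2022)]{tay2022} Tay, S. S., Xu, X., Foo, C. S., and Low, B. K. H. Incentivizing collaboration in machine learning via synthetic data rewards. In \emph{Proc. AAAI}, 2022.
\bibitem[Young(1985)]{young1985} Young, H. P. Monotonic solutions of cooperative games. \emph{Int. J. Game Theory}, 14:65--72, 1985.
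\end{thebibliography}

\appendix
\section{Proofs of Propositions~\ref{prop:ig} and~\ref{prop:tune}}\label{a:props}
\begin{proof}[Proof of Proposition~\ref{prop:ig}]
If $i$ is not useless, then $\mathbf A_i\ne\mathbf0$. Let $\mathbf B\triangleq\mathbf I+\sum_{j\ne i}\mathbf A_j$. Then
\[
v_N-v_{N\setminus\{i\}}=\tfrac12\log\det(\mathbf I+\mathbf B^{-1/2}\mathbf A_i\mathbf B^{-1/2})>0\ .
\]
Given a coverage game, use Bayesian linear regression with one feature per item and $\boldsymbol\Sigma_0=\mathbf I$. Each owner of item $k$ has one data point whose input is the $k$-th unit vector. If $n_k(C)$ is the number of owners of $k$ in $C$, then $v_C=\frac12\sum_k\log(1+n_k(C)/\sigma^2)$. As $\sigma\to0$, the ratio $v_C/\log(1/\sigma)$ tends to the number of $k$ with $n_k(C)\ge1$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tune}]
(a) If $\phi_j<\phi^*$, then $C_j$ omits a party that is not useless. In a nonredundant game, this gives $v_{C_j}<v_N$, so $\rho_s>0$. Next, let $\rho_s>0$ and let $j$ be dominated. Then $\phi_j<\phi^*$ by Lemma~\ref{lem:shapley}(a) below. If $\phi_j>0$, then $v_{C_j}<v_N$ by~\eqref{eq:p}. Otherwise, $v_{C_j}=0<v_N$.

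(b) Take an integer $m>M$. Let parties $1$ and $2$ share $m$ items, let parties $1$ and $3$ share one more, and let all other parties have no data. Then $(\phi_1,\phi_2,\phi_3)=(m+1,m,1)/2$ and $v_{C_2}=v_N$. Along the IG games of Proposition~\ref{prop:ig}, we eventually have $\phi_1>\phi_2>\phi_3>0$, and $\rho_s\to0$. For $\rho\le\rho_s$, the $1$-distortion of $p$ is at least $(\phi_1/\phi_3)^{1-\rho_s}$, which tends to $m+1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{a:main}
\subsection{Two Lemmas}
The first lemma is due to \citet[Appendices B and D.3]{sim2020}, except that we apply their party monotonicity argument to every coalition instead of only to $N$.

\begin{lemma}\label{lem:shapley}
(a) If $i\succeq j$, then $\phi_i\ge\phi_j$ and $p_i\ge p_j$. Both inequalities are strict if $i\succ j$.

(b) Let $v'$ be an $i$-improvement of $v$. Then $\phi'_i>\phi_i$. For each $C\ni i$, we have $\phi'_i/\phi'^{*}_C\ge\phi_i/\phi^*_C$, with strict inequality unless $\phi_i/\phi^*_C=1$. Moreover, $p'_i\ge p_i$, with strict inequality if $v'_N>p_i$.
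\end{lemma}
\begin{proof}
Collecting terms in~\eqref{eq:shapley} gives
\begin{equation}\label{eq:diff}
\phi_i-\phi_j=\frac1{n-1}\sum_{A\subseteq N\setminus\{i,j\}}\binom{n-2}{|A|}^{-1}\big(v_{A\cup\{i\}}-v_{A\cup\{j\}}\big)\ ,
\end{equation}
which proves (a). For (b), $\delta\triangleq\phi'_i-\phi_i$ is positive by~\eqref{eq:shapley}. No term of~\eqref{eq:diff} decreases from $v$ to $v'$, so $\phi'_j\le\phi_j+\delta$ for all $j$. Hence
\[
\frac{\phi'_i}{\phi'^{*}_C}\ \ge\ \frac{\phi_i+\delta}{\phi^*_C+\delta}\ \ge\ \frac{\phi_i}{\phi^*_C}\ ,
\]
and the last step is strict unless $\phi_i/\phi^*_C=1$. Now take $C=N$, and note that $v'_N\ge v_N$ and $v'_N>0$. If $\phi_i/\phi^*<1$, then $p'_i>p_i$. Otherwise, $p_i=v_N$ and $p'_i=v'_N$.
\end{proof}

For $V\ge0$ and $f,t\in[0,V]$, let $G_V(f,t)\triangleq f+\eps t(1-f/V)$. Clearly,
\begin{equation}\label{eq:Gbound}
f\le G_V(f,t)\le\min\{V,\ f+\eps t\}\ .
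\end{equation}
\begin{lemma}\label{lem:G}
Let $f,t\in[0,V]$ and $f',t'\in[0,V']$ with $f\le f'$, $t\le t'$, and $V\le V'$. Then $G_V(f,t)\le G_{V'}(f',t')$. The inequality is strict if $t<t'$ and $f<V'$.
\end{lemma}
\begin{proof}
The case $V'=0$ is trivial. Otherwise,
\[
G_V(f,t)\le G_{V'}(f,t)\le G_{V'}(f,t')\le G_{V'}(f',t')\ .
\]
The first step uses $f/V'\le f/V$. The increments in the other two steps are $\eps(t'-t)(1-f/V')$ and $(f'-f)(1-\eps t'/V')$.
\end{proof}

Write $g_i\triangleq G_{v_N}(s_i,p_i)$, so that $r_i=\max\{b_i,g_i\}$. We have $0\le s_i\le v_N$ and $0\le p_i\le b_i\le v_N$. Also, $b_i$ is strictly increasing in $p_i$ and non-decreasing in $v_N$. By~\eqref{eq:Gbound},
\begin{equation}\label{eq:sandwich}
\max\{p_i,s_i\}\le r_i\le v_N\ .
\end{equation}

\subsection{Proof of Continuity and of Parts (a) and (b)}
\begin{itemize}[leftmargin=*,itemsep=3pt]
\item \textbf{Continuity.} For $\gamma>0$ and $i\in C$, the function $(\phi_i/\phi^*_C)^\gamma v_C$ is continuous where $\phi^*_C>0$. It lies in $[0,v_C]$, and $v_C=0$ where $\phi^*_C=0$, so it is continuous everywhere. Hence $p_i$, $b_i$, and $s_i$ are continuous. So $r_i$ is continuous where $v_N>0$, and~\eqref{eq:sandwich} gives continuity at the zero game.

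\item \textbf{R1--R3.} These follow from~\eqref{eq:sandwich}, since $p_i=v_N$ when $\phi_i=\phi^*$.

\item \textbf{R6 and R4.} If $\phi_i>0$, then choosing $C=C_i$ in~\eqref{eq:floor} gives $s_i\ge v_{C_i}$. If $\phi_i=0$, then $v_{C_i}=0$. In both cases, $r_i\ge v_{C_i}\ge v_i$.

\item \textbf{Weak fairness, F1, and F2.} A useless party has $p_i=s_i=0$ and hence $r_i=0$.

If $i\succeq j$, then $\phi_i\ge\phi_j$. For any $C\ni j$, we then have $\phi_i/\phi^*_{C\cup\{i\}}\ge\phi_j/\phi^*_C$ and $v_{C\cup\{i\}}\ge v_C$. So $s_i\ge s_j$. As $p_i\ge p_j$, we get $b_i\ge b_j$ and, by Lemma~\ref{lem:G}, $g_i\ge g_j$.

If $v'$ is an $i$-improvement of $v$, then no term in the definition of $s_i$ decreases, by Lemma~\ref{lem:shapley}(b). So $s'_i\ge s_i$. As $p'_i\ge p_i$ and $v'_N\ge v_N$, we get $b'_i\ge b_i$ and $g'_i\ge g_i$.

\item \textbf{F4.} Suppose in addition that $v'_N>r_i$. By~\eqref{eq:sandwich}, $v'_N>p_i$ and $v'_N>s_i$. The first inequality gives $p'_i>p_i$ by Lemma~\ref{lem:shapley}(b), so $b'_i>b_i$. The second then gives $g'_i>g_i$ by Lemma~\ref{lem:G}. Thus $r'_i>r_i$.

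\item \textbf{F3.} Let $v$ be admissible and $i\succ j$, so that $v_N>0$. Consider any $C\ni j$. Either $\phi_j/\phi^*_C<1$, or $C\subseteq C_j$ and $v_C\le v_{C_j}<v_N$. Hence $s_j<v_N$. Since $p_i>p_j$ and $s_i\ge s_j$, we get $b_i>b_j$ and, by Lemma~\ref{lem:G}, $g_i>g_j$. Thus $r_i>r_j$. The converse statement in part (b) is~\eqref{eq:necessary}.
\end{itemize}

\subsection{Proof of Part (c)}
We may assume $v_N>0$. Since $K=1$, we have $b_i=p_i$. Since $\beta\le\rho_s$, we have $v_{C_j}\le(\phi_j/\phi^*)^\beta v_N$ for all $j$. So $v_C\le(\phi^*_C/\phi^*)^\beta v_N$ for all nonempty $C$. Put $w\triangleq(\phi_i/\phi^*)^\beta\in[0,1]$. Then $s_i\le wv_N$ and $p_i=w^{1-\eps}v_N$. By Lemma~\ref{lem:G},
\[
g_i\le G_{v_N}(wv_N,p_i)=p_i\big(w^{\eps}+\eps(1-w)\big)\le p_i\ ,
\]
where the last step is the tangent bound $w^\eps\le1+\eps(w-1)$. Hence $r_i=p_i$.

\subsection{Proof of Parts (d) and (e)}
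Since $\beta\ge\rho$, we have $s_i\le\max_{C\ni i}(\phi_i/\phi^*_C)^\rho v_C\le\kappa_\rho(v)\,p_i$. Together with~\eqref{eq:Gbound} and $b_i\le Kp_i$, this gives
\[
p_i\le r_i\le\max\{K,\kappa_\rho(v)+\eps\}\,p_i\ ,
\]
which is the upper bound in (d).

Now let $y$ be feasible with finite $\rho$-distortion $L$, say $k\phi_i^\rho\le y_i\le Lk\phi_i^\rho$ for all $i$. Feasibility for a party with Shapley value $\phi^*$ gives $k\le v_N/(\phi^*)^\rho$. So $y_i\le Lp_i$ for all $i$. If $y$ is stable, then every nonempty $C$ satisfies
\[
v_C\le\max_{i\in C}y_i\le L\,(\phi^*_C/\phi^*)^\rho v_N\ ,
\]
so $L\ge\kappa_\rho(v)$. This completes (d). If $L\le K$, then $(1-\eps)y_i\le(1-\eps)\min\{Kp_i,v_N\}\le b_i\le r_i$, which is (e). \qed

\section{Proof of Theorem~\ref{thm:worst}}\label{a:worst}
\begin{lemma}\label{lem:sub}
In each of the three classes, $|S|\,\phi_i(S)\le\Lambda\phi_i$ whenever $i\in S\subseteq N$.
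\end{lemma}
\begin{proof}
For the class of all games, every coefficient in~\eqref{eq:shapley} is at least $1/\Lambda$. So
\[
|S|\,\phi_i(S)\le\sum_{T\subseteq S\setminus\{i\}}\Delta_i(T)\le\Lambda\phi_i\ .
\]
For submodular games, we use the integral form of the Shapley value \citep{owen1972}. Give the parties independent uniform arrival times in $[0,1]$. Then $\phi_i$ is the expected marginal contribution of $i$ to the parties arriving before it. Let $T_x$ be the set of members of $S\setminus\{i\}$ arriving before time $x$, and let $h(x)\triangleq\mathbb E[\Delta_i(T_x)]$. Then $\phi_i(S)=\int_0^1h(x)\,dx$, and $h$ is non-increasing by submodularity. Keeping only the event that all of $N\setminus S$ arrives after $i$ gives
\[
\phi_i\ \ge\ \int_0^1(1-x)^{n-|S|}h(x)\,dx\ \ge\ \int_0^1(1-x)^{n-|S|}dx\int_0^1h(x)\,dx\ =\ \frac{\phi_i(S)}{n-|S|+1}\ .
\]
The second step is Chebyshev's integral inequality for two non-increasing functions. Finally, $|S|(n-|S|+1)\le\lfloor(n+1)^2/4\rfloor$.
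\end{proof}

\textbf{Upper bound.} Let $v_C>0$. By Lemma~\ref{lem:sub}, $v_C=\sum_{i\in C}\phi_i(C)\le\Lambda\phi^*_C$. Since $v_C\le v_N$, $\phi^*\le v_N$, and $\rho\le1$,
\[
\frac{v_C}{v_N}\Big(\frac{\phi^*}{\phi^*_C}\Big)^\rho\le\Big(\frac{v_C}{\phi^*_C}\cdot\frac{\phi^*}{v_N}\Big)^\rho\le\Lambda^\rho\ .
\]

\textbf{Lower bound.} Let $c\triangleq\lceil n/2\rceil<n$ and $C\triangleq\{1,\dots,c\}$, and let $m$ be a positive integer. We construct games with
\begin{equation}\label{eq:tight}
\phi^*_C=v_C/\Lambda>0\ ,\qquad v_N=(1+m)v_C\ ,\qquad\phi^*\ge m\,v_C\ .
\end{equation}
For the submodular class, take the coverage game in which item $j\in\{1,\dots,c\}$ is owned by party $j$ and by all of $N\setminus C$, and party $n$ has $mc$ further private items. Then $v_C=c$ and $\phi_j=1/(n-c+1)$ for $j\in C$. As $c(n-c+1)=\Lambda$, this gives~\eqref{eq:tight}.

For the class of all games, take $v_S\triangleq\mathbf1[S\text{ is not a proper subset of }C]+m\,\mathbf1[n\in S]$. Then $v_C=1$. The only nonzero marginal contribution of $j\in C$ is $\Delta_j(C\setminus\{j\})=1$. So $\phi_j=1/\big(n\binom{n-1}{c-1}\big)=1/\Lambda$, and~\eqref{eq:tight} holds again.

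By~\eqref{eq:tight}, the term of $C$ in~\eqref{eq:kappa} is at least $\Lambda^\rho m^\rho/(1+m)$. This is $\Lambda^\rho/2$ for $m=1$, and for $\rho=1$ it tends to $\Lambda$ as $m\to\infty$. The term is invariant under scaling of $v$ and is continuous at the coverage game. So Proposition~\ref{prop:ig} transfers both bounds to IG games. \qed

\section{Proof of Theorem~\ref{thm:pop}}\label{a:pop}
The function $H(f,z)\triangleq fz/(f+z)$ is continuous on $[0,\infty)^2$ and satisfies $H(f,z)\le f$. It is non-decreasing in both arguments and strictly increasing in $z$ when $f>0$. Hence
\begin{equation}\label{eq:H}
f\le f',\quad z<z',\quad f'>0\quad\Longrightarrow\quad H(f,z)\le H(f',z)<H(f',z')\ .
\end{equation}
We have $\hat r_i(C)=G_{v_C}(f_i(C),t_i(C))$ with $0\le t_i(C)\le f_i(C)\le v_C$. So~\eqref{eq:Gbound} gives
\begin{equation}\label{eq:popbound}
p_i(C)\le f_i(C)\le\hat r_i(C)\le\min\{v_C,\ (1+\eps)f_i(C)\}\ .
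\end{equation}
This proves R1--R3 in every subgame. Continuity follows as in Appendix~\ref{a:main}. We omit the argument $C$ when $C=N$.

\textbf{Part (a).} Let $i\in C\subseteq C'$. Clearly, $f_i(C)\le f_i(C')$. For a uniformly random subset $R$ of $C'$,
\[
z_i(C)=\mathbb E[v_{(R\cap C)\cup\{i\}}]\le\mathbb E[v_{R\cup\{i\}}]=z_i(C')\ .
\]
So $t_i(C)\le t_i(C')$, and Lemma~\ref{lem:G} gives $\hat r_i(C)\le\hat r_i(C')$. Suppose also that $v_C<v_{C'}$ and $\phi_i(C')>0$. The outcome $R=C'$ shows that $z_i(C)<z_i(C')$, and $f_i(C')\ge p_i(C')>0$. So $t_i(C)<t_i(C')$ by~\eqref{eq:H}. As $f_i(C)\le v_C<v_{C'}$, the inequality in Lemma~\ref{lem:G} is strict.

\textbf{Part (b).} Each nonempty $C$ has a member with $\hat r_i(C)=v_C$, and this member has $\hat r_i\ge v_C$ by (a). This proves stability and R4.

Next, we show that $f$ is weakly fair. A useless party is useless in every subgame, so its $f_i$ is $0$. An $i$-improvement either leaves a subgame containing $i$ unchanged or is an $i$-improvement of it. So it does not lower $f_i$, by Lemma~\ref{lem:shapley}(b). Now let $i\succeq j$ and $j\in S$. If $i\in S$, then $p_i(S)\ge p_j(S)$ by Lemma~\ref{lem:shapley}(a). If $i\notin S$, let $S'\triangleq(S\setminus\{j\})\cup\{i\}$. After renaming $j$ as $i$ in the subgame on $S$, the subgame on $S'$ is equal to it or is an $i$-improvement of it. So $p_i(S')\ge p_j(S)$. Hence $f_i\ge f_j$.

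Every $i$-improvement strictly raises $z_i$, and
\[
z_i-z_j=2^{1-n}\sum_{A\subseteq N\setminus\{i,j\}}\big(v_{A\cup\{i\}}-v_{A\cup\{j\}}\big)\ .
\]
It follows that $t$ is weakly fair, and so is $\hat r$ by Lemma~\ref{lem:G}. This includes F1 and F2.

For F4, let $v'$ be an $i$-improvement of $v$ with $v'_N>\hat r_i$. Then $f'_i\ge p'_i>0$, so $t'_i>t_i$ by~\eqref{eq:H}. As $f_i\le\hat r_i<v'_N$, Lemma~\ref{lem:G} gives $\hat r'_i>\hat r_i$.

For F3, let $v$ be nonredundant and $i\succ j$. Then $z_i>z_j$ and $f_i\ge p_i>0$, so $t_i>t_j$ by~\eqref{eq:H}. By Lemma~\ref{lem:G}, it remains to show that $f_j<v_N$. Otherwise, $p_j(S)=v_S=v_N$ for some $S\ni j$. By nonredundancy, all parties outside $S$ are useless; in particular, $i\in S$. Deleting useless parties changes no value, so $i\succ j$ also holds in the subgame on $S$. Then $p_j(S)<p_i(S)\le v_S$, a contradiction.

\textbf{Part (c).} Let $i\in S$ with $v_S>0$. The largest Shapley value in the subgame on $S$ is at least $v_S/|S|$. By Lemma~\ref{lem:sub} and $\phi^*\le v_N$,
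\[
p_i(S)\le\big(|S|\,\phi_i(S)\big)^\rho v_S^{1-\rho}\le(\Lambda\phi_i)^\rho v_N^{1-\rho}\le\Lambda^\rho p_i\ .
\]
If $v_S=0$, then $p_i(S)=0$. So $f_i\le\Lambda^\rho p_i$, and~\eqref{eq:popbound} gives $p_i\le\hat r_i\le(1+\eps)\Lambda^\rho p_i$. \qed

\section{Proof of Theorem~\ref{thm:limits}}\label{a:limits}
We treat $n=3$ in part (a) and $n=5$ in part (b). For larger $n$, add useless parties. This preserves submodularity, nonredundancy, the Shapley values, and the relations $\succ$ among the original parties. We write $r(v)$ for the rewards in game $v$.

\subsection{Proof of Part (a)}
Let $(v_1,v_2,v_3)=(12,11,10)$, let every pair have value $18$, and let $v_N\in[18,24]$. This game is submodular, and $\phi_i=v_N/3+(v_i-11)/2$ by~\eqref{eq:diff}. We have $p_2<18$ when $v_N=18$, and $p_2\ge24\cdot8/8.5>18$ when $v_N=24$. By continuity, we can fix $v_N\in(18,24)$ with $p_2=18=v_{C_2}$. Also, $p_3\ge18\cdot5.5/6.5>v_{C_3}$. So $p$ satisfies R6. Hence $\rho\le\rho_s$, and $\kappa_\rho(v)=1$ by Theorem~\ref{thm:main}(d).

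Obtain $u$ from $v$ by lowering the value of $\{2\}$ to $10.5$. Both games are submodular and nonredundant, and $1\succ2\succ3$ in $u$. By F3 and R2, $r_3(u)<r_2(u)<r_1(u)\le v_N$. Stability of $\{2,3\}$ then gives $r_2(u)\ge18$. Since $v$ is a $2$-improvement of $u$, F4 gives $r_2(v)>18=p_2$. So $r(v)\ne p$. As $p$ is the only vector of $\rho$-distortion $1$ that satisfies R2 and R3, the distortion of $r(v)$ exceeds $1=\kappa_\rho(v)$.

\subsection{Proof of Part (b)}
\textbf{A sufficient condition for membership in the class.} Let $D$ be the set of dominated parties, and suppose that $v_D<v_N$. Every useless party lies in $D$, and every $i\in D$ has $\phi_i<\phi^*$. Give $v_N$ to the parties outside $D$, give $0$ to the useless parties, and give $v_D+(v_N-v_D)\phi_i/\phi^*$ to every other party $i$. This vector satisfies R1--R3, F1, and F3. It satisfies F2 because exchanging two symmetric parties preserves the game and hence $D$. It is stable, and so satisfies R4, because a coalition of positive value either has a member outside $D$, or lies in $D$ and has a member receiving at least $v_D$.

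\textbf{The games.} Call the parties $a,b,c,x,y$. We use games of the form $v_S=h_{|S|}-d_S$, where $(h_0,\dots,h_5)=(0,30,50,60,60,60)$ and $0\le d_S\le4$, with $d_S=0$ for $|S|\in\{0,4,5\}$. These games are monotone. They are also submodular: the inequality $v_{S\cup\{i\}}+v_{S\cup\{j\}}\ge v_S+v_{S\cup\{i,j\}}$ has slack at least $10-8$ if $|S|\le2$, and its left side is $120$ if $|S|=3$. Start from the following deficits, with all others equal to $0$:
\[
\begin{array}{c|ccccc|cccccccccc}
S&y&b&x&a&c&ax&cx&xy&cy&bx&ay&by&ab&ac&bc\\\hline
d_S&0&1&2&3&3&0&1&2&2&3&4&4&4&4&4
\end{array}
\]
Define four games, each by changing one deficit:
\[
u^\eta:\ d_{abc}=\eta\in(0,1)\ ,\qquad v^a:\ d_{ab}=3\ ,\qquad v^b:\ d_{bc}=2\ ,\qquad v^c:\ d_{ac}=0\ .
\]
For each $i\in\{a,b,c\}$, the game $v^i$ is an $i$-improvement of $u^\eta$.

In all four games, $y$ is undominated because it has the smallest singleton deficit. By the singleton deficits, only $y$ or $b$ could dominate $x$, and $d_{ax}<\min\{d_{ay},d_{ab}\}$ rules this out. So $D\subseteq\{a,b,c\}$, and $u^\eta$ belongs to the class. In the other three games, all triples have value $60$, so only singletons and pairs need to be compared:
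\begin{itemize}[leftmargin=*,itemsep=3pt]
\item In $v^a$, we have $x\succ a$, since $d_x<d_a$ and $(d_{bx},d_{cx},d_{xy})=(3,1,2)\le(3,4,4)=(d_{ab},d_{ac},d_{ay})$. Party $b$ is undominated, since only $y$ could dominate it and $d_{ab}<d_{ay}$.
\item In $v^b$, we have $y\succ b$, since $d_y<d_b$ and $(d_{ay},d_{cy},d_{xy})=(4,2,2)\le(4,2,3)=(d_{ab},d_{bc},d_{bx})$. Party $c$ is undominated, since $d_{bc}<\min\{d_{ab},d_{bx}\}$ and $d_{cx}<\min\{d_{bx},d_{xy}\}$.
\item In $v^c$, we have $x\succ c$, since $d_x<d_c$ and $(d_{ax},d_{bx},d_{xy})=(0,3,2)\le(0,4,2)=(d_{ac},d_{bc},d_{cy})$. Party $a$ is undominated, since $d_{ac}<\min\{d_{bc},d_{cx},d_{cy}\}$ and $d_{ax}<d_{cx}$.
\end{itemize}
In each case, at most two of the five parties are dominated, so $v_D\le50<v_N$. These three games therefore belong to the class as well.

\textbf{The contradiction.} Suppose that a scheme as in the statement exists. By F3 and R2, $r_i(v^i)<60$ for each $i\in\{a,b,c\}$. Choose $\eta$ so small that $r_i(v^i)<60-\eta$ for all three. By stability, some $i\in\{a,b,c\}$ has $r_i(u^\eta)\ge60-\eta$. The party that dominates $i$ in $v^i$ also dominates it in $u^\eta$, because passing to $u^\eta$ only lowers the values of coalitions containing $i$. So $r_i(u^\eta)<60=v^i_N$. F4 now gives $r_i(v^i)>r_i(u^\eta)\ge60-\eta$, which contradicts the choice of $\eta$. \qed

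\end{document}
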